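# Sharp Uniform Convergence of the Majorization-Minimization Dual Stagewise Algorithm for Generalized Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MM-DUST algorithm of Chen and Chen (2025) approximates a generalized lasso path on a grid of mesh $\varepsilon$, using one gradient and at most $N_d$ dual coordinate steps per grid point. Its convergence theorem assumes that the loss is strongly convex and that every dual problem is nearly solved within the budget $N_d$. The proof gives an error of order $\sqrt\varepsilon$. We remove both assumptions and determine the exact orders, for an arbitrary penalty matrix. For a $\mu$-strongly convex and $L$-smooth loss, a budget of order $\sqrt{L/\mu}$ gives a uniform error of order $L\varepsilon/\mu^2$, and neither order can be improved. For least squares, logistic and Cox regression with any design, a fixed budget gives uniform error $O(\varepsilon)$. For a general smooth convex loss, the objective gap is $O(\sqrt\varepsilon+1/N_d)$ along the path, both terms are sharp, and the average number of dual steps per grid point is bounded. This last result requires $N_d\gtrsim\varepsilon^{-1/4}$, or only a large constant $N_d$ if backward steps are counted in the budget.

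## 1 Introduction

Many structured estimators, including the fused lasso, trend filtering and tree-guided feature aggregation, solve a generalized lasso problem

$$\operatorname*{minimize}_{\beta\in\mathbb R^p}\ F_\lambda(\beta)=f(\beta)+\lambda P(\beta),\qquad P(\beta)=\|D\beta\|_1. \tag{1}$$

Here $f$ is convex with an $L$-Lipschitz gradient, and $D\in\mathbb R^{m\times p}$ is nonzero. Model selection calls for solutions over a whole range of $\lambda$.

For squared error loss, the path can be computed exactly through the dual (Tibshirani and Taylor, 2011). Zhou and Wu (2014) treat general losses by differential equations. Stagewise methods use cheap steps of a fixed size instead (Zhao and Yu, 2007; Tibshirani, 2015). MM-DUST (Chen and Chen, 2025) applies such steps to the dual of a quadratic majorizer of (1).

Let $N_0$ be the number of steps that the dual problems need to exhaust their descent directions. Theorem 3.1 of Chen and Chen states that MM-DUST, with one majorization per grid point, converges uniformly if $f$ is strongly convex and $|N_0-N_d|=O(1)$. The bound reached in its proof has order $\sqrt\varepsilon$. Since $N_0$ depends on the run and is not bounded there, the theorem does not say how to choose $N_d$ or what the path costs. Strong convexity also excludes the logistic and Cox losses for which the algorithm was designed.

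Several other lines of work are related. Chen and Loris (2018) prove that a fixed number of warm-started dual proximal gradient iterations suffices for convergence at a single $\lambda$. Fest et al. (2023) prove convergence when $\lambda$ varies toward a limit. Mairal and Yu (2012) and Ndiaye et al. (2019) bound the number of grid points when each problem is solved to a given tolerance. In time-varying optimization, Ajalloeian et al. (2019) bound tracking errors in terms of given proximal errors. Without strong convexity, Kamijima et al. (2026) obtain a square-root bound on the objective gap of exact proximal gradient tracking, and they study acceleration. The difficulty in MM-DUST is that the dual vector has a speed limit. The dual problems may therefore remain far from solved over many consecutive grid points.

We prove the following bounds, uniformly along the path and with no rank condition on $D$.

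| Loss | Budget $N_d$ | Guarantee |
|---|---|---|
| Strongly convex | order $\sqrt{L/\mu}$ | coefficient error $O(L\varepsilon/\mu^2)$ |
| Least squares, logistic, Cox; any design | constant | distance $O(\varepsilon)$ to the solution set |
| Smooth convex | see Theorem 3.3 | objective gap $O(\sqrt\varepsilon+1/N_d)$ |

The analysis has three ingredients.

First, the optimality violation of the dual solver falls by a fixed amount per step, up to a bounded additive error. The proof uses a margin argument of perceptron type (Novikoff, 1962).

Second, we combine this violation with the squared primal residual in an energy that controls runs with unfinished dual problems. Continuous-time precedents are the velocity-based Lyapunov functions for primal-dual flows (Feijer and Paganini, 2010; Kosaraju et al., 2017) and the storage functions of Fox and Shamma (2013).

Third, for regression losses we make a standard error bound argument (Hoffman, 1952; Luo and Tseng, 1992; Beck and Shtern, 2017) uniform in $\lambda$.

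Section 2 studies the dual solver, and Section 3 states the convergence theorems. Section 4 gives matching lower bounds, and Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 Primal & Dual Problems

### 2.1 Dual Problem

Let $S(\lambda)$ be the solution set of (1) and $F_\lambda^*$ the optimal value. Norms without a subscript are Euclidean. A vector $\beta$ belongs to $S(\lambda)$ exactly when some $u$ satisfies

$$\|u\|_\infty\le\lambda,\qquad \nabla f(\beta)+D^\top u=0,\qquad u^\top D\beta=\lambda P(\beta). \tag{2}$$

Majorizing $f$ at $\beta$ by a quadratic with Hessian $LI$ leads to the dual problem

$$\operatorname*{minimize}_{\|u\|_\infty\le\lambda}\ \tfrac12\|y-D^\top u\|^2,\qquad y=L\beta-\nabla f(\beta). \tag{3}$$

Its optimal residual $x^*=y-D^\top u^*$ is unique, and $T_\lambda\beta=x^*/L$ is the proximal gradient update of $\beta$.

Write $d_1,\dots,d_m$ for the rows of $D$, and put $\rho=\max_i\|d_i\|$ and $\Delta=m\rho$. Define the Hoffman-type constant $H$ by

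$$1/H=\min\{\operatorname{dist}(0,\operatorname{conv}\mathcal A):\ \emptyset\ne\mathcal A\subseteq\{\pm d_1,\dots,\pm d_m\},\ 0\notin\operatorname{conv}\mathcal A\}.$$

Then $H<\infty$ and $\rho H\ge1$. Call a pair $(i,\sigma)$, with $\sigma=\pm1$, *free* at $u$ if $\sigma u_i<\lambda$. The optimality violation is

$$g(x;u)=\max\big(\{0\}\cup\{\sigma d_i^\top x:(i,\sigma)\text{ is free at }u\}\big).$$

**Lemma 2.1.** *For all $x$ and all $u,u'\in[-\lambda,\lambda]^m$,*

$$x^\top D^\top(u'-u)\le g(x;u)\min\{\|u'-u\|_1,\ H\|D^\top(u'-u)\|\}.$$

### 2.2 Dual Algorithm

Let $\lambda$ be a positive multiple of $\varepsilon$, and let $u^0\in\varepsilon\mathbb Z^m$ be feasible. At each step, the *Dual-Solver* adds $\sigma\varepsilon$ to coordinate $i$, choosing the free pair that lowers (3) the most. Ties are broken arbitrarily. The solver *stops by itself* if no move gives a strict decrease.

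Denote its iterates by $u^j$, and set

$$x^j=y-D^\top u^j,\qquad g_j=g(x^j;u^j),\qquad a=\frac1{4H^2},\qquad b=8\rho^4H^2.$$

**Lemma 2.2.** *Every run of the Dual-Solver has the following properties.*

1. *$\|x^j-x^*\|\le Hg_j$. If the solver stops by itself at $u^j$, then $g_j\le\rho^2\varepsilon/2\le b\varepsilon$.*
2. *For $k\le l$, we have $g_l\le\big(g_k-a(l-k)\varepsilon\big)_++b\varepsilon$.*
3. *If $g_k\le b\varepsilon$, at most $J_D$ further steps are possible, where $J_D$ depends only on $D$.*

Part 1 replaces the $O(\sqrt\varepsilon)$ residual bound of Chen and Chen by $O(\varepsilon)$. In part 2 the coefficient of $g_k$ is exactly one. This allows unfinished work to be carried from one grid point to the next without being amplified.

## 3 Primal-Dual Iterations with a Limited Budget

### 3.1 Motivating Examples

Call $f$ a *regression loss* if $f(\beta)=h(A\beta)$, where $A$ is any matrix and $h$ is differentiable and strongly convex on every ball.

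- **Least squares and logistic regression.** Take $A$ to be the design matrix.
- **Cox regression.** With covariates $X_i$, event set $\mathcal D$, risk sets $\mathcal R_s$ and no ties,
$$f(\beta)=\sum_{s\in\mathcal D}\log\Big(1+\sum_{i\in\mathcal R_s\setminus\{s\}}e^{(X_i-X_s)^\top\beta}\Big).$$
Take the differences $X_i-X_s$ as the rows of $A$. The function $\log(1+\sum_ie^{\eta_i})$ has a positive definite Hessian everywhere.

The logistic and Cox losses are never globally strongly convex. When $p$ exceeds the sample size, or under the tree parameterization of Yan and Bien (2021), none of these losses is even strictly convex.

### 3.2 The Algorithm

Fix $0<\varepsilon\le1$ and a lower endpoint $\underline\lambda\ge0$. Let $\beta_0$ minimize $f$ on $\ker D$; it exists under the assumptions of each theorem below. Let $\bar u$ be the least-norm solution of $D^\top\bar u=-\nabla f(\beta_0)$. Round $\bar u$ to $u_0\in\varepsilon\mathbb Z^m$, and set $\lambda_t=\|u_0\|_\infty-t\varepsilon$. Throughout, $t$ ranges over the indices with $\lambda_t\ge\max\{\underline\lambda,\varepsilon\}$.

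Stage $t\ge1$ of MM-DUST consists of three steps.

1. **Backward step.** Set $s_{t,i}=\operatorname{sgn}(u_{t-1,i})$ if $|u_{t-1,i}|=\lambda_{t-1}$, and $s_{t,i}=0$ otherwise.
2. **Dual steps.** Put $y_t=L\beta_{t-1}-\nabla f(\beta_{t-1})$. Starting at $u_{t-1}-\varepsilon s_t$, run the Dual-Solver with response $y_t$ and radius $\lambda_t$ for at most $N_t=N_d$ steps. Let $u_t$ be its output and $n_t$ the number of steps taken.
3. **Primal update.** Set $\beta_t=(y_t-D^\top u_t)/L$.

This is the recursion analyzed in Chen and Chen's proof. Their pseudocode differs from it in two respects, discussed in Section 3.4.

Every call of the solver eventually stops by itself, since the box contains finitely many lattice points. We may therefore allow $N_d=\infty$. We also consider a *pooled budget*, $N_t=N_d-\|s_t\|_1$ with $N_d>m$, which counts the backward moves. It is used only where stated.

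### 3.3 Algorithmic Convergence & Complexity

We begin with the loss class of the original theorem.

**Theorem 3.1.** *Let $f$ be $\mu$-strongly convex. There is a constant $C_D$, bounded by a universal polynomial in $m,\rho,H$, such that $N_d\ge C_D\sqrt{L/\mu}$ implies*

$$\max_t\|\beta_t-\beta^*(\lambda_t)\|\le C_D\frac{L\varepsilon}{\mu^2},$$

*where $\beta^*(\lambda)$ is the solution of (1).*

The linear order in $\varepsilon$ persists for the examples of Section 3.1, even when solutions are not unique.

**Theorem 3.2.** *Let $f$ be a regression loss with $S(\underline\lambda)\ne\emptyset$. There are constants $N^*$ and $C$, depending only on $f,L,D,\underline\lambda$, such that $N_d\ge N^*$ implies*

$$\max_t\operatorname{dist}(\beta_t,S(\lambda_t))\le C\varepsilon.$$

*Moreover, every call of the Dual-Solver then stops by itself within $N^*$ steps.*

If $f$ attains its minimum, one may take $\underline\lambda=0$. For the logistic and Cox losses with $D$ of full column rank, every $\underline\lambda>0$ is allowed, whatever the data.

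For a general convex loss the solution path can jump, so we measure accuracy by the objective.

**Theorem 3.3.** *Let $S(\underline\lambda)$ be nonempty and bounded. There are positive constants $N^*,C,\varepsilon_0$, depending only on $f,L,D,\underline\lambda$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that either*

*(a) $N_d\ge N^*\varepsilon^{-1/4}$, or*

*(b) the budget is pooled and $N_d\ge N^*$.*

*Then*

$$\max_t\{F_{\lambda_t}(\beta_t)-F^*_{\lambda_t}\}\le C\Big(\sqrt\varepsilon+\frac1{N_d}\Big),\qquad \sum_tn_t\le\sum_tn_t^2\le\frac C\varepsilon.$$

*If (1) has a unique solution for every $\lambda\ge\underline\lambda$, the coefficient paths also converge uniformly as $\varepsilon\to0$ and $N_d\to\infty$.*

In particular, removing the cap does not change the order of the cost. With $N_d=\infty$, the whole path takes $O(1/\varepsilon)$ gradients and $O(1/\varepsilon)$ dual steps.

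### 3.4 Implementation Issues

Chen and Chen's pseudocode uses the sup-norm of the current dual vector as the box radius. This agrees with Section 3.2 as long as $\|u_t\|_\infty=\lambda_t$. We always use the radius $\lambda_t$, as their dual problem and their proof do.

The pseudocode also has an *acceptance test*, which their proof does not treat. The test discards the dual steps and the primal update of a stage if they increase $F_{\lambda_t}$. The next result covers their budget hypothesis with and without the test. It also shows that the test must be dropped to obtain a guarantee for small budgets.

**Proposition 3.4.**

1. *Suppose every dual call ends within $O(1)$ steps of stopping by itself, as it does when $|N_0-N_d|=O(1)$. Without the test, the $O(\varepsilon)$ distance bound holds for the problems of Theorem 3.2. With the test, the objective gap is uniformly $O(\sqrt\varepsilon)$ for the problems of Theorem 3.3.*
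2. *With the test, there is a strongly convex quadratic problem on which uniform convergence fails for every budget $N_d=o(1/\varepsilon)$.*

## 4 Sharpness of the Bounds

All our lower bounds already hold for the lasso penalty in two dimensions.

**Theorem 4.1.** *Let $D=I_2$, and let $1/\varepsilon$ be a sufficiently large integer. Take $\underline\lambda=0$ in parts 1 and 2.*

1. *If $L\ge2\mu$, some $\mu$-strongly convex, $L$-smooth loss has uniform coefficient error at least $L\varepsilon/(4\mu^2)$ for every $N_d$.*
2. *For every $\kappa\ge12$, there is such a loss with $L/\mu=\kappa$ for which the uniform error stays bounded away from zero as $\varepsilon\to0$, whenever $N_d\le\sqrt\kappa/4$.*
3. *Let $f(\beta)=-\beta_1+\frac14(\beta_1+\beta_2-1)_+^2$, $L=1$ and $\underline\lambda=3/4$. Then $S(\underline\lambda)$ is nonempty and bounded. For every $N_d$, pooled or not,*

$$\max_t\{F_{\lambda_t}(\beta_t)-F^*_{\lambda_t}\}\ge\max\Big\{\frac{\sqrt\varepsilon}4,\ \frac1{40N_d}\Big\}.$$

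Thus no fixed budget gives convergence for all smooth convex losses. With pooling, $N_d\to\infty$ is necessary and sufficient for the gap to vanish on every problem of Theorem 3.3, however slowly $N_d$ grows.

## 5 Discussion

The budget that MM-DUST needs depends on the loss. It has order $\sqrt{L/\mu}$ under strong convexity, is constant for a given regression problem, and must diverge in general. Letting the dual solver stop by itself gives the best order in each case, at bounded average cost per stage.

We have not determined whether Theorem 3.3 holds without pooling when $N_d$ diverges more slowly than $\varepsilon^{-1/4}$. The dependence of the constants on $D$ is not optimized, and our bound on $J_D$ is very large. Theorem 3.1 and the gap bound of Theorem 3.3 do not use $J_D$. Finally, the lower bounds concern MM-DUST and do not rule out faster methods based on extrapolation or variable step sizes.

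# Supplement

## A Proofs for the Dual Algorithm

### A.1 Proof of Lemma 2.1

The vector $z=D^\top(u'-u)$ is a combination of the signed rows $\sigma d_i$ of free pairs, with nonnegative coefficients summing to $\|u'-u\|_1$. This gives the first bound.

For $z\ne0$, Carathéodory's theorem for cones writes $z$ as a nonnegative combination of a linearly independent subset of these rows. The convex hull of that subset misses zero, so the new coefficients sum to at most $H\|z\|$. This gives the second bound. ∎

### A.2 Proof of Lemma 2.2

Write $x^{j+1}=x^j-\varepsilon w_j$, where $w_j$ is the chosen signed row. This step lowers (3) by $\varepsilon\gamma_j$, where $\gamma_j=w_j^\top x^j-\varepsilon\|w_j\|^2/2>0$. The greedy rule gives

$$w_j^\top x^j\ge\gamma_j\ge g_j-\rho^2\varepsilon/2. \tag{4}$$

**Part 1.** Optimality in (3) gives $(x^*)^\top(x^j-x^*)\ge0$. By Lemma 2.1,

$$\|x^j-x^*\|^2\le(x^j)^\top(x^j-x^*)\le Hg_j\|x^j-x^*\|. \tag{5}$$

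If no move decreases (3), every free pair satisfies $\sigma d_i^\top x^j\le\varepsilon\|d_i\|^2/2$.

For the remaining parts, rescale so that $\varepsilon=1$.

**Part 2.** Only the reverse of the last move can become newly free, and $-w_j^\top x^{j+1}\le\rho^2$. Hence

$$g_{j+1}\le g_j+\rho^2. \tag{6}$$

Let $K=\lceil3\rho^2H^2\rceil\le4\rho^2H^2$. We claim that if the run reaches index $k+K$, then some $j\in(k,k+K]$ satisfies

$$g_j\le\max\{g_k-\rho^2,\ (K+1)\rho^2\}. \tag{7}$$

If $g_j\le K\rho^2$ for some $j\in[k,k+K)$, the claim follows from (6). Otherwise, (4) gives for all such $j$

$$w_j^\top x^k\ge w_j^\top x^j-(K-1)\rho^2>0.$$

The convex hull of these $w_j$ therefore misses zero, and their sum $\delta$ has $\|\delta\|\ge K/H$. By Lemma 2.1,

$$\sum_{j=k}^{k+K-1}\gamma_j=(x^k)^\top\delta-\tfrac12\|\delta\|^2\le Kg_k-\frac{K^2}{2H^2}.$$

By (4), one of these indices has $g_j\le g_k+\rho^2/2-K/(2H^2)\le g_k-\rho^2$. It cannot be $k$, so (7) holds.

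Starting from $k$, apply (7) repeatedly until the index lies in $(l-K,l]$. This takes more than $(l-k)/K-1$ applications. Using (6) for the remaining steps gives

$$g_l\le\max\{g_k-(l-k)\rho^2/K+K\rho^2,\ 2K\rho^2\}.$$

Since $\rho^2/K\ge a$ and $2K\rho^2\le b$, part 2 follows.

**Part 3.** By convexity and (5), the total decrease available after index $k$ is at most $H^2b^2$. We use a repeated-block argument familiar from the theory of unavoidable words (Zimin, 1984).

We show by induction on $q$ that there is $K_q$, depending only on $D$, such that any $K_q$ consecutive steps after $k$ use more than $q$ distinct signed rows. Take $K_0=1$.

Put $K=K_{q-1}$, and consider a stretch of steps using at most $q$ signed rows. Cut it into blocks of length $K$. By the induction hypothesis, each full block uses all $q$ rows. Among any $q^K+1$ consecutive blocks, two consist of the same sequence of rows.

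The starting residuals of these two blocks differ by a vector $z$ that is a sum of at most $Kq^K$ of those rows. We have $z\ne0$, because the residual norm strictly decreases. Hence $w^\top z\ne0$ for one of the $q$ rows $w$. There are finitely many possible pairs $(w,z)$, so $|w^\top z|\ge c$ for some $c=c(D,q)>0$.

At corresponding occurrences of $w$ in the two blocks, the decreases are positive and differ by $|w^\top z|$. One of them therefore exceeds $c$. Thus the stretch has fewer than

$$K_q=K(q^K+1)\big(\lfloor H^2b^2/c\rfloor+1\big)$$

steps. This completes the induction, and $J_D=K_{2m}$ proves part 3. ∎

## B Convergence and Complexity Results

Replace $\beta$ by $L\beta$ and $f$ by $Lf(\cdot/L)$. This leaves the dual iterates unchanged, multiplies distances and objective gaps by $L$, and replaces $\mu$ by $\mu/L$. We therefore assume $L=1$. We may also assume that $N=N_d$ is finite, because an uncapped run coincides with the run for every sufficiently large cap.

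Put $\Lambda=\|\bar u\|_\infty+1$, so that $\lambda_t\le\Lambda$ and $t\varepsilon\le\Lambda$. Define

$$v_t=\beta_t-\beta_{t-1},\qquad r_t=\nabla f(\beta_t)+D^\top u_t,\qquad G_t=g(\beta_t;u_t),\qquad Z_t=(G_t-b\varepsilon)_+,$$

where $G_t$ uses the radius $\lambda_t$. The energy is

$$E_t=\tfrac12\|r_t\|^2+N\varepsilon Z_t.$$

Initially $G_0=0$ and $\|r_0\|\le\Delta\varepsilon$. By (2), $\beta_0\in S(\lambda_0+\varepsilon)$.

For $t\ge1$ we have $r_t=\xi-v_t$, where $\xi=\nabla f(\beta_t)-\nabla f(\beta_{t-1})$. Cocoercivity of the gradient gives $\|\xi\|^2\le\xi^\top v_t$, and hence

$$\|r_t\|^2\le(1-\mu)\|v_t\|^2. \tag{8}$$

Here $\mu=0$ if $f$ is merely convex.

Within stage $t$ we use the notation of Section 2.2, so that

$$x^0=\beta_{t-1}-r_{t-1}+\varepsilon D^\top s_t,\qquad x^{n_t}=\beta_t.$$

The backward step keeps boundary coordinates on the boundary, so it creates no free pair. Therefore

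$$g(\beta_{t-1};u^0)\le G_{t-1}. \tag{9}$$

Let $k_t$ be the largest $j\le n_t$ with $g_j>b\varepsilon$, or zero if there is none. Lemma 2.2 gives

$$n_t\le k_t+1+J_D,\qquad Z_t>0\ \Longrightarrow\ k_t=n_t=N_t. \tag{10}$$

Its second part, applied with $l=k_t$, also gives

$$g_j\ge Z_t+a(k_t-j)\varepsilon\qquad(0\le j<k_t). \tag{11}$$

### B.1 The Energy Lemma and Proof

**Lemma B.1.** *There is a constant $B$, bounded by a universal polynomial in $m,\rho,H$, such that for either kind of budget*

$$\tfrac12\|v_t\|^2+N_t\varepsilon Z_t+\tfrac a8k_t^2\varepsilon^2\le\tfrac12\|r_{t-1}\|^2+N_t\varepsilon Z_{t-1}+\varepsilon s_t^\top Dv_t+B\varepsilon^2.$$

*Proof.* Put

$$c=\varepsilon D^\top s_t,\qquad \delta=x^0-\beta_t=D^\top(u_t-u^0),\qquad W=\tfrac12\|x^0\|^2-\tfrac12\|\beta_t\|^2.$$

Expanding squares and using $c-r_{t-1}=v_t+\delta$, we get

$$\tfrac12\|v_t\|^2=\tfrac12\|c-r_{t-1}\|^2+\beta_{t-1}^\top\delta-W\le\tfrac12\|r_{t-1}\|^2+c^\top(v_t+\delta)+\beta_{t-1}^\top\delta-W.$$

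By Lemma 2.1 and (9),

$$\beta_{t-1}^\top\delta\le(Z_{t-1}+b\varepsilon)\min\{N_t\varepsilon,H\|\delta\|\}\le N_t\varepsilon Z_{t-1}+bH\varepsilon\|\delta\|.$$

Since $\|c\|\le\Delta\varepsilon$, it remains to prove

$$(bH+\Delta)\varepsilon\|\delta\|-W\le-N_t\varepsilon Z_t-\tfrac a8k_t^2\varepsilon^2+B\varepsilon^2. \tag{12}$$

Every dual step has a positive decrease. Summing (4) over $j<k_t$ and using (10) and (11) therefore gives

$$W\ge N_t\varepsilon Z_t+\tfrac a2k_t^2\varepsilon^2-\tfrac12\rho^2k_t\varepsilon^2. \tag{13}$$

If $Z_t>0$, then $\|\delta\|\le\rho k_t\varepsilon$. Completing the square in $k_t$ yields (12).

If $Z_t=0$, Lemma 2.1 at $u_t$ gives a second bound,

$$W=\tfrac12\|\delta\|^2+\beta_t^\top\delta\ge\tfrac12\|\delta\|^2-bH\varepsilon\|\delta\|.$$

Average it with (13) and complete the squares in $k_t$ and $\|\delta\|$. This again yields (12). In both cases the constant is polynomial in $1/a,b,H,\rho,\Delta$. ∎

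### B.2 Proof of Theorem 3.1

**Bound the energy.** Put $B'=B+\Delta^2$, and recall that $\mu\le1$. We have

$$\varepsilon s_t^\top Dv_t\le\tfrac\mu4\|v_t\|^2+\Delta^2\varepsilon^2/\mu.$$

Lemma B.1 and (8) then give

$$E_t-E_{t-1}\le\frac{B'\varepsilon^2}\mu-\frac\mu4\|v_t\|^2-\frac a8k_t^2\varepsilon^2.$$

Let $N^2\ge8B'/(a\mu)$, and suppose that $E_t>E_{t-1}$. Then $k_t<N$, so $Z_t=0$ by (10). Also $\|v_t\|^2\le4B'\varepsilon^2/\mu^2$, and hence $E_t\le2B'\varepsilon^2/\mu^2$.

Since $E_0$ satisfies the same bound, it holds for every $t$. Consequently,

$$\|r_t\|\le\frac{2\sqrt{B'}\,\varepsilon}\mu,\qquad G_t\le b\varepsilon+\frac{\sqrt{aB'}\,\varepsilon}{\mu^{3/2}}. \tag{14}$$

**Bound the coefficient error.** Let $(\beta^*,u^*)$ satisfy (2) at $\lambda_t$. Put

$$\xi=\nabla f(\beta_t)-\nabla f(\beta^*)=r_t+D^\top(u^*-u_t),\qquad Q=\xi^\top(\beta_t-\beta^*).$$

Then $Q\ge\|\xi\|^2$ and $Q\ge\mu\|\beta_t-\beta^*\|^2$. Condition (2) gives $(u^*-u_t)^\top D\beta^*\ge0$. With $U=\|r_t\|/\sqrt\mu+HG_t$, Lemma 2.1 yields

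$$Q\le\|r_t\|\|\beta_t-\beta^*\|+HG_t(\|\xi\|+\|r_t\|)\le U\sqrt Q+U^2.$$

Thus $\sqrt Q\le2U$, and

$$\|\beta_t-\beta^*\|\le\frac{2\|r_t\|}\mu+\frac{2HG_t}{\sqrt\mu}.$$

By (14) and $a\le\rho^2/4$, this is at most $C_D\varepsilon/\mu^2$. Undoing the normalization proves the theorem. ∎

### B.3 Proof of Theorem 3.2

We use two published results.

- *Hoffman (1952).* The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.
- *Beck and Teboulle (2009, Lemma 2.3).* With $L=1$, for all $\beta$ and $z$,

$$F_\lambda(T_\lambda\beta)+\tfrac12\|T_\lambda\beta-z\|^2\le F_\lambda(z)+\tfrac12\|\beta-z\|^2. \tag{15}$$

**Bound the distance to the solution set.** On the range of $A$, define

$$\pi(\eta)=\min\{P(\beta):A\beta=\eta\},\qquad \phi_\lambda=h+\lambda\pi.$$

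The function $\pi$ is a seminorm, so it is Lipschitz. By assumption $\phi_{\underline\lambda}$ has a minimizer. It is unique by strict convexity, so the level sets of $\phi_{\underline\lambda}$ are bounded.

For each $\lambda\ge\underline\lambda$, the minimizer $\eta_\lambda$ of $\phi_\lambda$ therefore exists and lies in the bounded set $\{\phi_{\underline\lambda}\le h(0)\}$. Choose a ball containing the $\Lambda\|A\|$-neighborhood of this set, and let $\nu>0$ be a strong convexity modulus of $h$ on that ball.

From now on, all tuning parameters are positive and at least $\underline\lambda$. Then

$$S(\lambda)=\{\beta:A\beta=\eta_\lambda,\ \ s^\top D\beta\le\pi(\eta_\lambda)\text{ for all }s\in\{\pm1\}^m\}.$$

Hoffman's bound and the Lipschitz property of $\pi$ give a constant $c$, independent of $\lambda$, with

$$\operatorname{dist}(\beta,S(\lambda))\le c\{\|A\beta-\eta_\lambda\|+P(\beta)-\pi(A\beta)\}. \tag{16}$$

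Adding the strong convexity inequalities at $\eta_\lambda$ and $\eta_{\lambda'}$ gives

$$\nu\|\eta_\lambda-\eta_{\lambda'}\|^2\le|\lambda-\lambda'|\,|\pi(\eta_\lambda)-\pi(\eta_{\lambda'})|.$$

So $\eta_\lambda$ is Lipschitz in $\lambda$. By (16), there is $M$ such that

$$\operatorname{dist}(\beta,S(\lambda))\le M|\lambda-\lambda'|\qquad\text{for all }\beta\in S(\lambda'). \tag{17}$$

Now let $d=\operatorname{dist}(\beta,S(\lambda))$ satisfy $0<d\le\lambda\le\Lambda$, and put $\Gamma=F_\lambda(\beta)-F_\lambda^*$. Then

$$\Gamma\ge\tfrac\nu2\|A\beta-\eta_\lambda\|^2+\lambda\{P(\beta)-\pi(A\beta)\}.$$

By (16), $d\le c(\sqrt{2\Gamma/\nu}+\Gamma/d)$. Hence there is $\alpha>0$, independent of $\lambda$, such that

$$F_\lambda(\beta)-F_\lambda^*\ge\tfrac\alpha2d^2\qquad\text{whenever }d\le\lambda\le\Lambda. \tag{18}$$

**Bound the tracking error.** Suppose that, for some constant $c_0$,

$$\|\beta_j-T_{\lambda_j}\beta_{j-1}\|\le c_0\varepsilon\qquad(1\le j\le t). \tag{19}$$

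Write $e_j=\operatorname{dist}(\beta_j,S(\lambda_j))$. By (17),

$$e_0\le M\varepsilon,\qquad \operatorname{dist}(\beta_{j-1},S(\lambda_j))\le e_{j-1}+M\varepsilon.$$

Apply (15) with $z$ the projection of $\beta_{j-1}$ onto $S(\lambda_j)$. This gives

$$e_j\le e_{j-1}+(M+c_0)\varepsilon,\qquad \|v_j\|\le2(e_{j-1}+M\varepsilon)+c_0\varepsilon. \tag{20}$$

If $e_{j-1}+M\varepsilon\le\lambda_j$, then (18) applies to $T_{\lambda_j}\beta_{j-1}$. With $\theta=(1+\alpha)^{-1/2}$, the first bound improves to

$$e_j\le\theta(e_{j-1}+M\varepsilon)+c_0\varepsilon.$$

Put $c_1=(M+c_0)/(1-\theta)$. Induction gives $e_j\le c_1\varepsilon$ as long as $\lambda_j\ge(c_1+M)\varepsilon$. At most $c_1+M$ further stages remain, and (20) controls them. Together with (8), we obtain

$$e_j\le C\varepsilon,\qquad \|r_j\|\le C\varepsilon\qquad(0\le j\le t), \tag{21}$$

where $C$ does not depend on $t$, $N$ or $\varepsilon$.

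**Bound the number of dual steps.** Take $c_0=Hb$. We prove (19) by induction on $t$; it is vacuous for $t=0$. If it holds through stage $t$, then (9) and (21) apply at stage $t+1$. Provided $G_t\le b\varepsilon$, they give

$$g_0\le G_t+\rho\|x^0-\beta_t\|\le(b+\rho C+\rho\Delta)\varepsilon.$$

Let $J=\lceil(b+\rho C+\rho\Delta)/a\rceil$. If the run reaches index $J$, Lemma 2.2(2) gives $g_J\le b\varepsilon$. By Lemma 2.2(3), at most $J+J_D$ steps are possible.

For $N\ge N^*=J+J_D+1$, the solver therefore stops by itself. Hence $G_{t+1}\le b\varepsilon$, and Lemma 2.2(1) gives (19) at stage $t+1$. Since $G_0=0$, both statements hold at every stage. The theorem follows from (21). ∎

### B.4 Proof of Theorem 3.3

Since $S(\underline\lambda)$ is nonempty and bounded, the set $\mathcal C=\{F_{\underline\lambda}\le f(0)+1\}$ lies in a ball of some radius $R$ about zero. It contains $\beta_0$. It also contains every point whose objective gap is at most one for some $\lambda\ge\underline\lambda$.

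We prove by induction that

$$\beta_t\in\mathcal C,\qquad E_t+\frac a{16}\varepsilon^2\sum_{j=1}^tk_j^2\le M\varepsilon. \tag{22}$$

The constant $M\ge\Delta^2$ is specified below in terms of $D,R,\Lambda$ only. The constants $N^*>m$ and $\varepsilon_0$ are chosen after $M$. Statement (22) holds at $t=0$. Assume it for all indices less than $t$.

**Bound the increments.** For $1\le j\le t$, Lemma B.1 and $N_j\le N$ give

$$\tfrac12\|v_j\|^2\le M\varepsilon+\Delta\varepsilon\|v_j\|+B\varepsilon^2.$$

For small $\varepsilon_0$ it follows that

$$\|v_j\|\le3\sqrt{M\varepsilon}\le1,\qquad \|\beta_t\|\le R+1. \tag{23}$$

Define $\Pi_j=s_j^\top Dv_j+(N-N_j)(Z_j-Z_{j-1})$. Lemma B.1 and (8) give

$$E_j+\tfrac a8k_j^2\varepsilon^2\le E_{j-1}+\varepsilon\Pi_j+B\varepsilon^2. \tag{24}$$

We claim that, with $C_1$ depending only on $D,R,\Lambda$,

$$\sum_{j=1}^t\Pi_j\le C_1+\frac a{16}\varepsilon\sum_{j=1}^tk_j^2. \tag{25}$$

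**Proof of (25) in case (a).** Here $\Pi_j=s_j^\top Dv_j$. Suppose $d_i^\top\beta_{j-1}$ is nonzero with sign $\sigma\ne s_{j,i}$. Then $(i,\sigma)$ is free at $u_{j-1}$, so $|d_i^\top\beta_{j-1}|\le G_{j-1}$. It follows that

$$P(\beta_{j-1})-s_j^\top D\beta_{j-1}\le2mG_{j-1}.$$

Also $s_j^\top D\beta_j\le P(\beta_j)$, and $P$ is $\Delta$-Lipschitz. Hence

$$\Pi_j\le P(\beta_j)-P(\beta_{j-1})+\min\{2mG_{j-1},\ 2\Delta\|v_j\|\}.$$

If $Z_{j-1}=0$, the minimum is at most $2mb\varepsilon$. Otherwise $j\ge2$ and $k_{j-1}=N\ge N^*\varepsilon^{-1/4}$. Choose $N^*$ with $a(N^*)^2\ge96\Delta\sqrt M$. By (23), the minimum is then at most

$$6\Delta\sqrt{M\varepsilon}\le\frac a{16}\varepsilon k_{j-1}^2.$$

Summing proves (25) with $C_1=\Delta(R+1)+2mb\Lambda$.

**Proof of (25) in case (b).** Put

$$\psi_{ji}(\sigma)=\sigma d_i^\top\beta_j+|\sigma|Z_j,\qquad \Psi_j(s)=\sum_i\psi_{ji}(s_i).$$

Pooling gives $\Pi_j=\Psi_j(s_j)-\Psi_{j-1}(s_j)$. Since $\Psi_0=0$,

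$$\sum_{j=1}^t\Pi_j=\Psi_t(s_t)+\sum_{j=1}^{t-1}\{\Psi_j(s_j)-\Psi_j(s_{j+1})\}.$$

The first term is at most $2\Delta(R+1)$, because $Z_t\le\rho\|\beta_t\|$. For the other terms, fix a coordinate with $\sigma=s_{j,i}\ne\sigma'=s_{j+1,i}$. We show that

$$\psi_{ji}(\sigma')\ge-b\varepsilon,\qquad \psi_{ji}(\sigma)\le(b+\rho^2k_j)\varepsilon. \tag{26}$$

Each inequality is trivial when its sign is zero. If $\sigma'\ne0$, the pair $(i,-\sigma')$ is free at $u_j$. Thus $-\sigma'd_i^\top\beta_j\le G_j\le Z_j+b\varepsilon$, which is the first inequality.

If $\sigma\ne0$, coordinate $i$ started the dual run of stage $j$ at $\sigma\lambda_j$ and ended elsewhere. So $(i,\sigma)$ is free at $u_j$, which proves the second inequality when $Z_j=0$.

When $Z_j>0$, some step $l<n_j=k_j$ of that run had $w_l=-\sigma d_i$. By (4) and (11),

$$-\sigma d_i^\top x^l\ge Z_j-b\varepsilon.$$

Since $\|x^l-\beta_j\|\le\rho k_j\varepsilon$, the second inequality follows in this case too.

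By (26),

$$\Psi_j(s_j)-\Psi_j(s_{j+1})\le m(2b+\rho^2k_j)\varepsilon\le\Big(\frac a{16}k_j^2+2mb+\frac{4m^2\rho^4}a\Big)\varepsilon.$$

Summing and using $t\varepsilon\le\Lambda$ proves (25).

**Bound the objective gap.** Sum (24) and apply (25). This proves the inequality in (22) with $M=\Delta^2+C_1+B\Lambda$. In particular,

$$\|r_t\|\le\sqrt{2M\varepsilon},\qquad G_t\le b\varepsilon+M/N.$$

Take $\beta^*\in S(\lambda_t)$. Convexity and $u_t^\top D\beta^*\le\lambda_tP(\beta^*)$ give

$$F_{\lambda_t}(\beta_t)-F^*_{\lambda_t}\le r_t^\top(\beta_t-\beta^*)+\lambda_tP(\beta_t)-u_t^\top D\beta_t.$$

Apply Lemma 2.1 with $u'=\lambda_t\operatorname{sgn}(D\beta_t)$ to the last two terms. We obtain

$$F_{\lambda_t}(\beta_t)-F^*_{\lambda_t}\le(2R+1)\sqrt{2M\varepsilon}+2m\Lambda(b\varepsilon+M/N).$$

For large $N^*$ and small $\varepsilon_0$, the right side is at most one. So $\beta_t\in\mathcal C$, which closes the induction. The same gap bound holds at $t=0$. The bound on $\sum n_t^2$ follows from (10), (22) and $t\le\Lambda/\varepsilon$.

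Finally, suppose solutions are unique but uniform convergence fails. By compactness, there is a sequence of runs and indices along which $\lambda_t\to\lambda$, while $\beta_t$ and $\beta^*(\lambda_t)$ converge to different points. The gap bound shows that both limits minimize $F_\lambda$, a contradiction. ∎

### B.5 Proof of Proposition 3.4

**Part 1.** Each dual step moves the residual by at most $\rho\varepsilon$. By Lemma 2.2(1), the proposed primal update is therefore within $O(\varepsilon)$ of $T_{\lambda_t}\beta_{t-1}$. Without the test, this is (19), and (21) proves the claim.

With the test, $F_{\lambda_t}(\beta_t)$ is nonincreasing in $t$, so every $\beta_t$ lies in the set $\mathcal C$ of Section B.4. By (15), the proposed updates are bounded too. The functions $F_\lambda$ with $\lambda\le\Lambda$ are uniformly Lipschitz on bounded sets. Whether or not the update is accepted,

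$$F_{\lambda_t}(\beta_t)\le F_{\lambda_t}(T_{\lambda_t}\beta_{t-1})+O(\varepsilon).$$

Let $\Gamma_t$ be the objective gap. Since $F^*_{\lambda+\varepsilon}\le F^*_\lambda+\Delta R\varepsilon$ for $\lambda\ge\underline\lambda$, we have

$$\Gamma_0\le\Delta R\varepsilon,\qquad F_{\lambda_t}(\beta_{t-1})-F^*_{\lambda_t}\le\Gamma_{t-1}+\Delta R\varepsilon.$$

Take $z=\beta_{t-1}+\sqrt\varepsilon(\beta^*-\beta_{t-1})$ in (15), with $\beta^*\in S(\lambda_t)$. Convexity gives $\Gamma_t\le(1-\sqrt\varepsilon)\Gamma_{t-1}+O(\varepsilon)$. Hence $\Gamma_t=O(\sqrt\varepsilon)$ uniformly in $t$.

**Part 2.** Take $f(\beta)=(\beta-5)^2/2$, $D=(1,2)^\top$, $L=1$ and $\underline\lambda=0$. Let $\varepsilon\to0$ with $5/\varepsilon\notin\mathbb Z$. Then $\beta_0=0$, $\bar u=(1,2)^\top$ and $\beta^*(\lambda)=(5-3\lambda)_+$.

Suppose $\lambda_t\ge8/5$ and all earlier updates were rejected. The solver then starts at $(u_{0,1},\lambda_t)$. The proposed update $x$ lies in $5+\varepsilon\mathbb Z$, so it is nonzero. Since $N\varepsilon\to0$, it also satisfies $x\ge4-2\lambda_t-o(1)$. Now

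$$F_{\lambda_t}(x)-F_{\lambda_t}(0)=x^2/2-5x+3\lambda_t|x|.$$

This is positive if $\lambda_t\ge5/3$. It is also positive if $8/5\le\lambda_t<5/3$, because then

$$x\ge2/3-o(1)>2/5\ge2(5-3\lambda_t).$$

So every update is rejected down to $\lambda=8/5$, and the uniform error is at least $1/5-o(1)$. ∎

## C Proof of Theorem 4.1

In all three examples $\beta_0=0$, $u_0=(1,0)^\top$ and $\lambda_t=1-t\varepsilon$. Since $D=I_2$, the solver leaves the first dual coordinate at $\lambda_t$ whenever it starts there and $x^0_1\ge0$.

**Part 1.** Normalize to $L=1$, and take $f(\beta)=\mu\beta_1^2/2-\beta_1+\beta_2^2/2$ with $\mu\le1/2$. No dual step is ever made, and

$$\beta_{t,1}=(1-\mu)\beta_{t-1,1}+t\varepsilon,\qquad \beta^*_1(\lambda_t)=t\varepsilon/\mu.$$

The error satisfies $e_0=0$ and $e_t=(1-\mu)(e_{t-1}+\varepsilon/\mu)$. Hence

$$e_t=(1-\mu)\{1-(1-\mu)^t\}\,\varepsilon/\mu^2,$$

which exceeds $\varepsilon/(4\mu^2)$ for large $t$.

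**Part 2.** Put $M=\sqrt{\kappa/2-2}\ge2$, and take

$$f(\beta)=\tfrac12\beta^\top\Sigma\beta-\beta_1,\qquad \Sigma=\begin{pmatrix}2/M^2&-1/M\\-1/M&1\end{pmatrix}.$$

The matrix $\Sigma$ is positive definite, with $\operatorname{tr}\Sigma\le2$ and $\operatorname{tr}\Sigma^{-1}=M^2+2=\kappa/2$. So we may use $L=2$ and $\mu=2/\kappa$. For small fixed $\tau>0$, condition (2) at $\lambda=1-\tau$ gives

$$\beta^*=(M^2\tau/2,\ 0),\qquad u^*=(1-\tau,\ M\tau/2).$$

Suppose the uniform error tends to zero along some sequence of step sizes. At $t=\lfloor\tau/\varepsilon\rfloor$ we then have

$$u_t=-L(\beta_t-\beta_{t-1})-\nabla f(\beta_{t-1})\to u^*.$$

Backward steps do not increase $|u_{t,2}|$, so $|u_{t,2}|\le N_d\tau$. This forces $N_d\ge M/2\ge\sqrt{\kappa/12}>\sqrt\kappa/4$, a contradiction.

**Part 3.** For $\lambda=1-\tau$ with $0<\tau\le1/4$, the pair $\beta^*=(1+2\tau,0)$, $u^*=(\lambda,-\tau)$ satisfies (2). Convexity gives

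$$F_\lambda(\beta)-F_\lambda^*\ge\lambda\|\beta\|_1-(u^*)^\top\beta\ge|\beta_2|/2. \tag{27}$$

Since $F_{3/4}$ is coercive on the line $\beta_2=0$, the set $S(3/4)$ is bounded.

Write $\Gamma$ for the largest objective gap along the run, and $N=N_d$. Let $t_0$ be the first integer with $\varepsilon t_0(t_0+1)/2>1$, so that $\varepsilon t_0^2\to2$. For $t\le t_0$,

$$u_t=(\lambda_t,0),\qquad \beta_t=(\varepsilon t(t+1)/2,\ 0).$$

At $t=\lfloor t_0/2\rfloor$, comparison with the point $(1,0)$ gives, for small $\varepsilon$,

$$\Gamma\ge t\varepsilon(1-\beta_{t,1})\ge\varepsilon t_0/4\ge\sqrt\varepsilon/4. \tag{28}$$

This settles $N=\infty$. For finite $N$, put

$$k=\lfloor t_0/N\rfloor,\qquad \omega_t=\beta_{t,1}+\beta_{t,2}-1,\qquad \zeta_t=\beta_{t,1}-\beta_{t,2}.$$

Then $0<\omega_{t_0}\le\varepsilon t_0$ and $\zeta_{t_0}>1$. For $t=t_0+j$ with $1\le j\le k$, the budget gives $|u_{t,2}|\le jN\varepsilon\le t_0\varepsilon$. These stages have $\lambda_t\ge3/4$ when $\varepsilon$ is small.

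Suppose inductively that $\omega_{t-1}\ge0$, $\zeta_{t-1}\ge1$ and $u_{t-1,1}=\lambda_{t-1}$. Then $x^0_1=(1+\zeta_{t-1})/2+t\varepsilon>0$, so $u_{t,1}=\lambda_t$. The primal update gives

$$\omega_t=t\varepsilon-u_{t,2}\in[0,3t_0\varepsilon],\qquad \zeta_t-\zeta_{t-1}=t\varepsilon+u_{t,2}\ge(t_0-jN)\varepsilon\ge0.$$

This closes the induction. At $t=t_0+k$, using $t_0/N-1\le k\le t_0/N$,

$$\zeta_t-1\ge\varepsilon\Big\{kt_0-\frac{Nk(k+1)}2\Big\}\ge\frac{\varepsilon t_0(k-1)}2\ge\frac{\varepsilon t_0^2}{2N}-\varepsilon t_0.$$

Therefore

$$-2\beta_{t,2}=\zeta_t-1-\omega_t\ge\frac{\varepsilon t_0^2}{2N}-4\varepsilon t_0.$$

By (27) and (28),

$$\Gamma\ge\frac{\varepsilon t_0^2}{8N}-\varepsilon t_0\ge\frac1{8N}-4\Gamma.$$

Hence $\Gamma\ge1/(40N)$. ∎
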